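# A Long-Run Theory for Iterative Self-Improvement without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative self-improvement, a language model is repeatedly refitted by maximum likelihood to those of its own answers that a verifier accepts. Finite-sample guarantees for this loop assume that the model class contains the reward-filtered distribution in every round. We drop this assumption and ask where the loop spends its time, for any finite class of full-support models.

With infinite data, the loop never loses reward and stops at one of $K$ fixed points. With a large finite budget, sampling noise chooses among them. We prove that the long-run reward is asymptotically at least $1/(K+1)$ of the best reward in the class, and that it can be below $40/K$ even when the loop starts from a perfect model. The guarantee depends on weak models accepting less data. If every model is given a full training set, three models suffice to drive the reward arbitrarily close to zero.

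Slow replay repairs the loop. If each round overwrites a random $1/w$ fraction of a fixed-size buffer, then for large $w$ plain maximum likelihood selects a globally best model. For classes of fixed size, we determine the worst-case loss as a function of $w$, up to constants in the exponent.

## 1 Introduction

Many post-training pipelines for reasoning alternate between two steps. The model answers a batch of questions, and it is then fine-tuned on the answers that pass a verifier (Zelikman et al., 2022; Singh et al., 2023). Liu et al. (2026) formalize one round as maximum-likelihood estimation (MLE) over a finite class $\Pi$, using the accepted part of $n$ samples. They identify a *feedback loop*: a stronger model passes the verifier more often, so its successor is trained on more data.

Their guarantees assume *realizability*, meaning that $\Pi$ contains the current model conditioned on being correct. Over several rounds this is a strong requirement. The conditioned version of a model has reward one and fits every accepted dataset at least as well as the model itself. So whenever realizability holds in the next round, a perfect model was already among the maximizers in the present one.

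Without realizability, the population update can stop at a poor fixed point. The finite-sample loop does not stop. It is a Markov chain that keeps moving between fixed points, which raises two questions.

> *Which models does the loop favor in the long run, and does its feedback help?*
>
> *Can the same maximum-likelihood update be made to find the best model in the class?*

**Our contributions.** Let $V^\star$ be the best reward in $\Pi$, and let $K$ be the number of fixed points of the population update.

- **The worst-case long-run reward has order $V^\star/K$.** The loop attains $V^\star/(K+1)$ from every initialization, with no realizability assumption and no quantitative coverage assumption. This is sharp up to a constant. In our example the loop starts at a perfect model and drifts to the worst fixed point, however large $n$ is (Section 4).
- **Removing the feedback removes the guarantee.** Topping up the accepted data to a fixed size, or allowing many answers per question, gives weak models more data. On a class of three models, either change lowers the long-run reward from nearly one to nearly zero (Section 5).
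- **Slow replay makes MLE a global optimizer.** Suppose each round overwrites a random $1/w$ fraction of a fixed-size buffer, and let $B$ bound the log-likelihood ratios between filtered distributions. The long-run reward is then asymptotically at least $V^\star e^{-(K-1)|\Pi|B/w}$, and the dependence on $B/w$ is sharp (Section 5).

## 2 Related Work

**Theory of self-improvement.** Huang et al. (2024) and Liu et al. (2026) obtain finite-sample guarantees for likelihood training when the target of the update is realizable. Rajaraman et al. (2026) assume a perfect model in the class and use boosting with a reference model. Mousavi-Hosseini and Erdogdu (2026) analyze policy gradients under a margin condition. We keep the MLE update and allow a misspecified class. We know of no earlier result comparing the long-run reward of this loop with $V^\star$ in that setting.

**Self-consuming loops and replay.** Recursive training can cause collapse (Shumailov et al., 2024). Curation (Ferbach et al., 2024) and data accumulation (Gerstgrasser et al., 2024) are known remedies. Ng and Dodgson (2026) give a conditional stability result for a sliding window in a population model. Our question is which stable state is selected by sampling noise.

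**Monte Carlo EM.** The population loop is an EM algorithm, and its monotonicity is classical (Dayan and Hinton, 1997). The sampled loop is a form of Monte Carlo EM (Wei and Tanner, 1990), whose standard convergence theory concerns stationary points (Fort and Moulines, 2003). Replay resembles the incremental EM of Neal and Hinton (1998).

Replacing MLE by posterior sampling from $k$ accepted examples gives a Gibbs sampler whose stationary law is proportional to the $k$th power of the reward. This device is well known (Doucet et al., 2002; see also Griffiths and Kalish, 2007). We show that MLE can behave very differently, and that slow replay restores the selection of the best model.

**Stochastic stability.** Our arguments about rare transitions follow the tradition of Freidlin and Wentzell (1984), Young (1993) and Ellison (2000). State-dependent noise can change which state is selected (Landauer, 1975; Bergin and Lipman, 1996). In our setting the noise cannot be chosen freely, because the model class determines it. The closest analogue of our replay result comes from potential games, where logit dynamics select the potential maximizer under asynchronous revision but need not do so under simultaneous revision (Blume, 1993; Alós-Ferrer and Netzer, 2010).

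## 3 Problem Setup and Notation

**Problem setup.** Questions and answers range over finite sets. Questions are drawn from $p_0$, and the reward $s(q,a)$ is binary. Let $\mathcal X$ be the nonempty set of pairs with $p_0(q)>0$ and $s(q,a)=1$. For $\theta$ in a finite class $\Pi$ and $x=(q,a)\in\mathcal X$, define

$$\lambda_\theta(x)=p_0(q)\pi_\theta(a\mid q),\qquad V(\theta)=\sum_{x\in\mathcal X}\lambda_\theta(x),\qquad P_\theta=\frac{\lambda_\theta}{V(\theta)}.$$

Thus $V(\theta)$ is the expected reward and $P_\theta$ is the reward-filtered distribution. Fix a best model $\theta^\star$, with reward $V^\star$.

**Assumption 3.1.** The vectors $\lambda_\theta$, $\theta\in\Pi$, are strictly positive and pairwise distinct.

This assumption is in force throughout. Softmax models satisfy positivity. Models with equal vectors have equal rewards and likelihoods, so they can be merged.

For a dataset $D$ of accepted pairs, let $\mathcal L_\theta(D)=\prod_{x\in D}\lambda_\theta(x)$. The MLE $\hat\theta(D)$ maximizes $\mathcal L_\theta(D)$, with ties broken by a fixed order.

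The *standard loop* is that of Liu et al. (2026). In round $t$ it draws $n$ questions, answers each once with $\hat\theta_t$, and lets $\hat\theta_{t+1}$ be the MLE of the accepted pairs. We study

$$R_n(T)=\frac1T\sum_{t<T}\mathbb E\,V(\hat\theta_t),\qquad R_n=R_n(\infty)=\lim_{T\to\infty}R_n(T).$$

Every model can generate every dataset of size $n$. The chain therefore converges to a unique stationary law, and $R_n$ does not depend on the initialization.

**Fixed points.** The population update moves from $\theta$ to a maximizer over $\theta'$ of

$$d(\theta,\theta')=\sum_xP_\theta(x)\log\frac{\lambda_{\theta'}(x)}{\lambda_\theta(x)}=\log\frac{V(\theta')}{V(\theta)}-\mathrm{KL}(P_\theta\|P_{\theta'}).$$

By Assumption 3.1,

$$\theta'\ne\theta\ \text{ and }\ d(\theta,\theta')\ge0\quad\Longrightarrow\quad V(\theta')>V(\theta).\tag{1}$$

We call $\theta$ a *fixed point* if $d(\theta,\theta')\le0$ for all $\theta'$, and write $K$ for the number of fixed points. By (1), $d(\theta^\star,\theta')<0$ for all $\theta'\ne\theta^\star$, so $\theta^\star$ is one of them.

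## 4 Iterative Self-Improvement in the Long Run

We first prove a guarantee for every class, and then show that its order cannot be improved.

### 4.1 What the Feedback Loop Guarantees

**Theorem 4.1.** Fix any instance, any initialization, and horizons $T_n\in[e^{nV^\star/K},\infty]$. As $n\to\infty$, the expected fraction of the first $T_n$ rounds spent at rewards below $V^\star/(K+1)$ tends to zero. In particular,

$$\liminf_{n\to\infty}R_n(T_n)\ \ge\ \frac{V^\star}{K+1}.$$

**Remark 4.2 (Scarce data destabilize weak models).** A model with reward $v$ accepts almost nothing with probability about $(1-v)^n$, and a handful of accepted pairs can point to $\theta^\star$. A weak model is therefore never a deep trap. In the other direction, the loop must descend across a range of rewards that contains no fixed point. A range of width $g$ is crossed with probability $O(e^{-ng})$. The theorem follows by comparing these two rates.

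### 4.2 Downhill Drift

**Theorem 4.3.** For every sufficiently large $K$, there is an instance with one question, $2K-1$ models, $K$ fixed points and $V^\star=1$ such that

$$R_n(T)\ \le\ \frac{40}{K}$$

for every initialization, every $n\ge40K\log K$, and every $T\in[e^{19n/K},\infty]$.

**Remark 4.4 (Larger budgets only delay the drift).** Started at the perfect model, the population loop stays there forever. For every large finite $n$, the long-run reward is at most $40/K$. The limits $n\to\infty$ and $T\to\infty$ therefore do not commute. In the worst case, the loop has the same order of guarantee as picking a fixed point uniformly at random.

For $n=\lceil40K\log K\rceil$, the drift takes polynomially many rounds in $n$, although $\log|\Pi|/n\to0$. We have not optimized the degree of this polynomial. With one question, the reward–acceptance coupling assumption of Liu et al. holds with $\gamma=0$, so it does not prevent the drift.

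**Remark 4.5 (The mechanism).** Between consecutive fixed points we place a *gate* model, which moves to the worse of the two in one round. From the better fixed point, one rare batch reaches the gate, and the descent then completes by itself. From the worse fixed point, one rare batch is needed to reach the gate and a second to pass it, because the first batch has been discarded. This asymmetry outweighs a small difference in reward, and it repeats at every level.

## 5 Iterative Self-Improvement with Replay

The two remarks on mechanism point to two features of the loop: the size of the training set depends on the model, and the whole set is discarded at once. We now vary both.

### 5.1 Replay and the Top-Up Baseline

**Replay.** Fix integers $w,b\ge1$ and keep a buffer $D_t$ of $k=wb$ accepted pairs. In round $t$, set $\hat\theta_t=\hat\theta(D_t)$ and sample fresh question–answer pairs until $b$ are accepted. These pairs are i.i.d. from $P_{\hat\theta_t}$. They overwrite a uniformly random set of $b$ slots, which gives $D_{t+1}$. The buffer chain is irreducible and aperiodic. We write $R_{b,w}=\lim_t\mathbb E\,V(\hat\theta_t)$.

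**Top-up baseline.** For $w=1$, every round trains on exactly $b$ fresh accepted pairs. This is the standard loop with its feedback removed.

### 5.2 Main Results

Let $B=\max_{\theta,\theta',x}\log\big(P_\theta(x)/P_{\theta'}(x)\big)$.

**Theorem 5.1.** Fix any instance and any $w\ge1$, and let

$$v_w=V^\star\exp\Big(-\frac{(K-1)\,|\Pi|\,B}{w}\Big).$$

As $b\to\infty$, the stationary probability that $V(\hat\theta_t)<v_w$ tends to zero. Hence $\liminf_bR_{b,w}\ge v_w$. Once $w$ is large enough that $v_w$ exceeds every suboptimal reward, $\lim_bR_{b,w}=V^\star$.

**Theorem 5.2.** For every $w\ge1$ and $0<\varepsilon\le10^{-3}$, there is an instance with one question, three models, $V^\star=1$ and $B\le35w\log(1/\varepsilon)$ such that

$$\limsup_{b\to\infty}R_{b,w}\ \le\ 2\varepsilon\ \le\ 2e^{-B/(35w)}.$$

Liu et al. also allow up to $m$ answers per question, keeping the first accepted one. Let $R_n^{(m)}$ be the long-run reward of that loop.

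**Corollary 5.3.** On the instance of Theorem 5.2 with $w=1$,

$$\lim_{n\to\infty}R_n^{(1)}=1,\qquad\limsup_{n\to\infty}\ \lim_{m\to\infty}R_n^{(m)}\le2\varepsilon.$$

**Remark 5.4 (More answers can hurt).** Under realizability, a larger answer budget improves the guarantee of Liu et al. Corollary 5.3 shows that this conclusion can fail when the class is only known to contain a perfect model. Extra answers keep a weak model supplied with data that confirm it.

**Remark 5.5 (The scale $B/w$ is sharp).** For three models, Theorem 5.1 guarantees a fraction $e^{-6B/w}$ of the best reward. Theorem 5.2 matches this up to the constant in the exponent when $B/w$ is large. Every class is thus solved by some $w$, and no single $w$ gives a positive guarantee for all three-model classes.

**Remark 5.6 (Why slow forgetting works).** While the MLE stays the same, replay is reversible with respect to $\max_\theta\mathcal L_\theta(D)$, the unnormalized form of Shtarkov's (1987) distribution. This measure gives a fixed point $\theta$ a mass of about $V(\theta)^k$. A change of MLE violates reversibility by a factor of at most $e^{Bb}$. The proof shows that only a bounded number of these changes matter, so their effect is small on the scale $k=wb$.

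Keeping all data does not have this effect. Suppose the loop starts from a model with $d(\theta,\theta')<0$ for all $\theta'\ne\theta$, and never discards anything. Hoeffding's inequality, summed over rounds, shows that it stays there forever with probability $1-e^{-\Omega(b)}$.

## 6 Conclusion

Without realizability, the way data are collected and discarded decides where self-improvement settles. The feedback in the standard loop secures a fraction of order $1/K$ of the best reward, and no more in the worst case. Removing the feedback removes this guarantee. Forgetting slowly from a fixed-size buffer lets the same estimator select a best model.

Theorems 4.1, 5.1 and 5.2 are asymptotic in the budget for a fixed class, and reaching stationarity can take exponentially many rounds. We report no experiments. The exact constant in the $1/K$ law and the optimal dependence on $|\Pi|$ in Theorem 5.1 remain open.

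# Appendix: Proofs

## A. Notation and Deferred Definitions

For the Markov chain under discussion, $\mathsf T$ is the transition matrix. The measure $\mu$ is the average of the laws at times $0,\dots,T-1$, or the stationary law if $T=\infty$. For disjoint sets of states $A,A'$, define the *flux*

$$\Phi(A,A')=\sum_{y\in A}\mu(y)\Pr\nolimits_y\big[\text{the first visit to }A\cup A'\text{ after time }0\text{ is in }A'\big].$$

If $A'$ is the complement of $A$, this is the one-step flow out of $A$. For $r>0$, define

$$J_r(\theta,\theta')=\sum_x\lambda_\theta(x)\Big[1-\Big(\frac{\lambda_{\theta'}(x)}{\lambda_\theta(x)}\Big)^r\Big].$$

We use Hoeffding's inequality for sampling with and without replacement. We also use the standard bound from the method of types: $j$ i.i.d. draws from $P$ have a given attainable empirical distribution $Q$ with probability at least $(j+1)^{-|\mathcal X|}e^{-j\,\mathrm{KL}(Q\|P)}$.

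## B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Constants $c,C>0$ depend only on the instance, and $n$ is large. Fix $\theta$ with $v=V(\theta)<V^\star/(K+1)$. We show that $\mu(\theta)\to0$, using Lemmas B.1 and B.2 below.

*Models that are not fixed points.* Suppose $\xi$ is not a fixed point, and choose $\xi''$ with $d(\xi,\xi'')>0$. If $V(\xi')\le V(\xi)$, then $d(\xi,\xi')\le0$. On data generated by $\xi$, the quantity $\log(\mathcal L_{\xi''}/\mathcal L_{\xi'})$ is therefore a sum of $n$ bounded i.i.d. terms with positive mean, where a rejected answer contributes zero. Hoeffding's inequality gives

$$\mathsf T(\xi,\xi')\le e^{-cn}\quad\text{if }\xi\text{ is not a fixed point and }V(\xi')\le V(\xi).\tag{2}$$

If $\theta$ is not a fixed point, the flow out of $\{V\le v\}$ is at least $\mu(\theta)/2$ by (2). The flow into this set is exponentially small by Lemma B.1. Lemma B.2 gives $\mu(\theta)\to0$.

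*A gap above a fixed point.* Now let $\theta$ be a fixed point, so that $K\ge2$. Among the rewards of fixed points in $[v,V^\star]$, two consecutive values $v_1<v_2$ satisfy

$$v_2-v_1\ge\frac{V^\star-v}{K-1}>\frac{V^\star}{K}.$$

Let $A=\{V\le v_1\}$ and $A'=\{V\ge v_2\}$. No model outside $A\cup A'$ is a fixed point.

*The upward flux.* Since $d(\theta^\star,\xi)<0$ for all $\xi\ne\theta^\star$, the law of large numbers yields a fixed dataset $D^\star$ whose unique MLE is $\theta^\star$. Consider the event that the first draws of a round form $D^\star$ and all other draws are rejected. It gives

$$\Phi(A,A')\ge\mu(\theta)\,\mathsf T(\theta,\theta^\star)\ge\mu(\theta)\,\mathcal L_\theta(D^\star)\,(1-v)^n.$$

*The downward flux.* The bounds of Lemma B.1 with $r=1$ telescope along a path. Hence each path from $A'$ to $A$ has probability at most $e^{-n(v_2-v_1)}$. From a given start, there are at most $j|\Pi|^j$ paths of length at most $j$.

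A longer passage visits $j$ consecutive states outside $A\cup A'$. The reward cannot increase in $|\Pi|$ consecutive steps, so (2) applies to at least $\lfloor(j-1)/|\Pi|\rfloor$ of the steps between these states. For a large constant $j$, the longer passages thus have total probability at most $|\Pi|^je^{-n}$. It follows that $\Phi(A',A)\le Ce^{-nV^\star/K}$.

Lemma B.2 and $T_n\ge e^{nV^\star/K}$ now give $\mu(\theta)\le C(1-v)^{-n}e^{-nV^\star/K}$. This tends to zero, because $\log\frac1{1-v}\le\frac v{1-v}<\frac{V^\star}K$. ∎

**Lemma B.1.** In the standard loop, $\mathsf T(\theta,\theta')\le e^{-nJ_r(\theta,\theta')}$ for every $r>0$. In particular, $\mathsf T(\theta,\theta')\le e^{-n(V(\theta)-V(\theta'))}$.

*Proof.* The transition requires $\mathcal L_{\theta'}\ge\mathcal L_\theta$. By Markov's inequality, its probability is at most $\mathbb E(\mathcal L_{\theta'}/\mathcal L_\theta)^r=(1-J_r)^n\le e^{-nJ_r}$. Finally, $J_1=V(\theta)-V(\theta')$. ∎

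**Lemma B.2.** For disjoint $A,A'$, we have $|\Phi(A,A')-\Phi(A',A)|\le1/T$.

*Proof.* By the Markov property, $T\,\Phi(A,A')$ is the expected number of passages from $A$ to $A'$ that begin before time $T$. Passages in the two directions alternate, so their numbers differ by at most one. The stationary case follows by letting $T\to\infty$. ∎

### B.2 Proof of Theorem 4.3

*Construction.* Put $N=K-1$, $\eta=K^{-4}$ and $r_i=N+39+19i$. All intervals below consist of integers. The correct answers are $\mathcal X=(0,r_N]$, and there is one wrong answer. Let

$$A_i=(20i,\,20i+20]\quad(0\le i\le N),\qquad C_i=(r_{i-1},\,r_i]\quad(1\le i\le N).$$

Then $|A_i|=20$, $|C_i|=19$, and $20i+20\le r_{i-1}$ for $1\le i\le N$. The models of *level* $i$ are given by weights.

- $S_i$, for $0\le i\le N$, has weight $9/10$ on $A_i$ and weight $1$ on $(20i+20,\,r_i]$.
- The gate $G_i$, for $1\le i\le N$, has weight $1$ on $(20i,\,r_{i-1}]$ and weight $1/2$ on $C_i$.

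Every other correct answer has weight $\eta$. The total weight of $S_i$ is $N+37-i+\eta(19N+i)$, which decreases in $i$. The total weight of $G_i$ is smaller by $7.5$.

Let $\lambda_\theta$ be $\sigma$ times the weights, where $1/\sigma$ is the total weight of $S_0$. Put the remaining probability on the wrong answer. Then $V(S_0)=1$ and $V(S_N)\le38/K$. Write $y=\sigma n$. For large $K$, we have $39\log K\le y\le n/K$.

*Upper bounds on transitions.* In $J_r/\sigma$, answers of weight $1$ under the source model contribute nonnegative terms. For $r=1/4$, answers of weight $\eta$ under the source contribute at least $-|\mathcal X|\eta^{3/4}=-o(1)$ in total, as $K\to\infty$. Models of level below $i$ have weight $\eta$ on $C_i$, and models of level above $i$ have weight $\eta$ on $A_i$. Using $z^{1/4}-1\le(z-1)/4$, we obtain the following bounds.

| From | To | $r$ | Lower bound on $J_r/\sigma$ |
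|---|---|---|---|
| $S_i$ | level $<i$ | $1/4$ | $19-18/36-o(1)\ge18.4$ |
| $S_i$ | level $>i$ | $1/4$ | $18-o(1)\ge17$ |
| $S_i$ | $G_i$ | $2$ | $19\cdot\frac34-18\cdot\frac{19}{81}\ge10$ |
| $G_i$ | level $<i$ | $1/4$ | $9.5-o(1)\ge9.4$ |
| $G_i$ | level $>i$ | $1/4$ | $20-9.5/4-o(1)\ge17$ |

The third row uses that $S_i$ and $G_i$ agree outside $A_i\cup C_i$.

Staying at $G_i$ requires $\mathcal L_{G_i}\ge\mathcal L_{S_i}$. By Markov's inequality, this has probability at most $\big(1+\sigma(\frac{20}9-\frac{19}4)\big)^n\le e^{-2y}$. Together with the last two rows and Lemma B.1, this gives $\mathsf T(G_i,S_i)\ge1/2$.

Since $1-z^r\le-r\log z$, the inequality $J_r>0$ implies $d<0$. So every $S_i$ is a fixed point. No gate is a fixed point, because $d(G_i,S_i)$ has the sign of $20\log0.9+9.5\log2>0$. There are thus exactly $K$ fixed points.

*A lower bound on descending.* Let the current model be $S_i$ with $i<N$. Suppose the first draw is a given element of $C_{i+1}$, and every other draw is wrong or has weight $1$ under $S_i$. This event has probability at least

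$$\sigma\eta\,\big(1-(18+o(1))\sigma\big)^{n-1}\ge\sigma\eta\,e^{-18.1y}.$$

The models $S_i$ and $G_{i+1}$ have the same answers of weight $1$. If $j$ pairs are accepted, then $G_{i+1}$ has likelihood $\sigma^j/2$, while every model of level at most $i$ has likelihood at most $\sigma^j\eta$. So the next model has level above $i$.

*Balancing the flows.* Apply Lemma B.2 to the set of gates, noting that $1/T\le e^{-19y}$. The outflow is at least $\mu(\text{gates})/2$ and the inflow is at most $|\Pi|e^{-10y}$. Hence $\mu(\text{gates})\le4|\Pi|e^{-10y}$.

Now apply the lemma to the set of models of level at most $i$, for $i<N$:

$$\mu(S_i)\,\sigma\eta\,e^{-18.1y}\le|\Pi|e^{-18.4y}+\mu(\text{gates})\,|\Pi|e^{-9.4y}+e^{-19y}\le6|\Pi|^2e^{-18.4y}.$$

Thus $\mu(S_i)=O(K^7e^{-0.3y})=O(K^{-4})$. Therefore $\mu(S_N)=1-O(K^{-3})$, and $R_n(T)\le38/K+O(K^{-3})\le40/K$. ∎

## C. Proofs for Section 5

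### C.1 Proof of Theorem 5.1

The instance and $w$ are fixed, and $k=wb\to\infty$. All error terms are uniform over states. The empirical distribution $Q$ of the buffer is an irreducible Markov chain on a set $\mathcal T$ of size at most $(k+1)^{|\mathcal X|}$. Let $\mu$ be its stationary law. We call $\hat\theta(Q)$ the *leader*, and a step that changes the leader a *switch*.

*Step 1: approximate reversibility.* Let $M_\theta(Q)$ be the sum of $\mathcal L_\theta(D)$ over buffers with empirical distribution $Q$. Thus $M_\theta(Q)=V(\theta)^kP_\theta^{\otimes k}(Q)$. Put $M=\max_\theta M_\theta$.

Let $\mathsf T_\theta$ be the transition matrix when the new pairs always come from $P_\theta$. It resamples a random block of an i.i.d. vector, so it is reversible with respect to $M_\theta$. Also, $\mathsf T_\theta\le e^{Bb}\mathsf T_{\theta'}$ entrywise. For $\theta=\hat\theta(Q)$,

$$M(Q)\mathsf T(Q,Q')=M_\theta(Q')\mathsf T_\theta(Q',Q)\le M(Q')\mathsf T_\theta(Q',Q).$$

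Comparing $\mathsf T_\theta$ with $\mathsf T_{\hat\theta(Q')}$ gives the first inequality below. Summing over $Q$ gives the second.

$$M(Q)\mathsf T(Q,Q')\le e^{Bb\,\mathbf 1\{\hat\theta(Q)\ne\hat\theta(Q')\}}M(Q')\mathsf T(Q',Q),\qquad M\mathsf T\le|\Pi|\,M.\tag{3}$$

*Step 2: typical paths have few switches.* Let $\epsilon=k^{-1/4}$. Call a step from $Q$ to $Q'$ *typical* if

$$\big\|Q'-(1-\tfrac1w)Q-\tfrac1wP_{\hat\theta(Q)}\big\|_1\le\epsilon.$$

By Hoeffding's inequality, a step from any state is atypical with probability at most $e^{-c\sqrt k}$.

Suppose a typical step switches from $\theta$ to $\theta'$, and let $f=\log(\lambda_{\theta'}/\lambda_\theta)$. Then $\langle Q,f\rangle\le0\le\langle Q',f\rangle$, so $d(\theta,\theta')\ge-w\epsilon\|f\|_\infty$. The class is finite, so for large $k$ this forces $d(\theta,\theta')\ge0$. By (1), the reward strictly increases. Every typical path therefore has at most $|\Pi|-1$ switches.

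Define

$$Z_\theta=\{Q:\hat\theta(Q)=\theta,\ \|Q-P_\theta\|_1\le2w\epsilon\},\qquad Z=\bigcup_\theta Z_\theta.$$

After $t$ typical steps with leader $\theta$, the distance to $P_\theta$ is at most $2(1-1/w)^t+w\epsilon$. Hence every typical path visits $Z$ within $t_1=|\Pi|(\lceil w\log k\rceil+1)$ steps.

Let $\mathcal F=\{\theta:Z_\theta\ne\emptyset\}$. For large $k$, this set contains $\theta^\star$ and contains only fixed points. So $|\mathcal F|\le K$.

For each $Q\notin Z$, choose a *root* $\operatorname{rt}(Q)\in\mathcal F$ such that, with probability at least $1/(2K)$, the chain from $Q$ first enters $Z$ in $Z_{\operatorname{rt}(Q)}$ and does so by typical steps. Such a root exists because the first $t_1$ steps are typical with probability at least $1/2$. For $Q\in Z_\theta$, set $\operatorname{rt}(Q)=\theta$ and use the path of length zero.

*Step 3: the density on $Z_\theta$.* Let $Q,Q'\in Z_\theta$. The method of types gives $M(Q)=V(\theta)^ke^{-o(k)}$.

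We also have $\mathsf T(Q,Q')\ge e^{-o(k)}$. Indeed, by Hoeffding's inequality the evicted pairs have some particular empirical distribution $E$ within $\epsilon$ of $Q$ with probability at least $1/(2|\mathcal T|)$. The chain then reaches $Q'$ if the new batch has empirical distribution $E+w(Q'-Q)$. This vector gives integer counts and lies within $O(\epsilon)$ of the strictly positive $P_\theta$. It is therefore attainable and has probability $e^{-o(k)}$.

By stationarity, $e^{-o(k)}\mu(Z_\theta)\le\mu(Q')\le\mu(Z_\theta)$. With $H_\theta=\mu(Z_\theta)/V(\theta)^k$, this reads

$$\mu(Q)=e^{\pm o(k)}H_\theta\,M(Q)\qquad(Q\in Z_\theta).\tag{4}$$

*Step 4: comparing the densities.* Split $\mathcal F$ into nonempty sets $A,A'$, and let $Z_A,Z_{A'}$ be the corresponding unions. Put $\Omega=\{Q:\operatorname{rt}(Q)\in A\}$ and

$$\Gamma=\max_{Q\in\Omega,\ Q'\notin\Omega}M(Q)\mathsf T(Q,Q').$$

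Irreducibility gives $\Gamma>0$. All positive entries of $M$ and $\mathsf T$ are at least $e^{-O(k)}$, so $\Gamma\ge e^{-O(k)}$.

To bound the outward flux, take a maximizing pair $(Q,Q')$. Concatenate the reversal of a typical path from $Q$ to $Z_{\operatorname{rt}(Q)}$, the step from $Q$ to $Q'$, and a typical path from $Q'$ to $Z_{\operatorname{rt}(Q')}$. The result runs from $Z_A$ to $Z_{A'}$ and meets $Z$ only at its ends. Each such passage arises in at most $t_1+1$ ways.

For a typical path $Q=Q_0,\dots,Q_j$, Step 2 and (3) give

$$M(Q_j)\prod_{i<j}\mathsf T(Q_{i+1},Q_i)\ \ge\ e^{-(|\Pi|-1)Bb}\,M(Q)\prod_{i<j}\mathsf T(Q_i,Q_{i+1}).$$

Summing over both typical paths and using (4), we get

$$\Phi(Z_A,Z_{A'})\ge e^{-(|\Pi|-1)Bb-o(k)}\;\Gamma\,\min_{\theta\in A}H_\theta.\tag{5}$$

To bound the inward flux, use (4) to dominate $\mu$ on $Z_{A'}$ by $e^{o(k)}(\max_{A'}H_\theta)M$. Every passage from $Z_{A'}$ to $Z_A$ contains a step from $\Omega^c$ into $\Omega$. Let $t_2=1+t_1\lceil k^{2/3}\rceil=o(k)$. By both parts of (3), the passages of length at most $t_2$, started from the measure $M$, have total weight at most

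$$\sum_{t<t_2}|\Pi|^t\sum_{Q'\notin\Omega,\ Q\in\Omega}M(Q')\mathsf T(Q',Q)\le t_2|\Pi|^{t_2}|\mathcal T|^2e^{Bb}\,\Gamma=e^{Bb+o(k)}\,\Gamma.$$

A longer passage avoids $Z$ during $\lceil k^{2/3}\rceil$ consecutive blocks of $t_1$ steps, so each block contains an atypical step. This has probability at most $(t_1e^{-c\sqrt k})^{k^{2/3}}=e^{-\omega(k)}$. Since $M$ has total mass at most $|\Pi|$, the contribution is negligible compared with $\Gamma$. Thus

$$\Phi(Z_{A'},Z_A)\le e^{Bb+o(k)}\;\Gamma\,\max_{\theta\in A'}H_\theta.\tag{6}$$

The two fluxes are equal by Lemma B.2. Combining (5) and (6) yields

$$\min_{\theta\in A}H_\theta\le e^{|\Pi|Bb+o(k)}\max_{\theta\in A'}H_\theta.$$

*Step 5: conclusion.* Order $\mathcal F$ by decreasing $H_\theta$, and apply the last inequality to each proper initial segment. Any two values of $H_\theta$ then differ by a factor of at most $e^{(K-1)|\Pi|Bb+o(k)}$. Since $H_{\theta^\star}\le(V^\star)^{-k}$,

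$$\mu(Z_\theta)\le e^{o(k)}\big(V(\theta)/v_w\big)^k.$$

Run the stationary chain for $t_1$ steps. With probability $1-o(1)$, all steps are typical. The chain then visits some $Z_\theta$, and its final leader has reward at least $V(\theta)$. The stationary probability of a reward below $v_w$ is therefore at most

$$o(1)+(t_1+1)\sum_{\theta:\,V(\theta)<v_w}\mu(Z_\theta)=o(1).\qquad∎$$

### C.2 Proof of Theorem 5.2

*Construction.* Let $h=4w+2$. There are three correct answers $x_1,x_2,x_3$, and one wrong answer that receives the remaining probability.

| Model | $\lambda(x_1)$ | $\lambda(x_2)$ | $\lambda(x_3)$ |
|---|---|---|---|
| strong, $S$ | $1-\varepsilon^{2h-1}-\varepsilon^{6h-1}$ | $\varepsilon^{2h-1}$ | $\varepsilon^{6h-1}$ |
| gate, $G$ | $\varepsilon^{6h-1}$ | $\varepsilon^{2h-1}$ | $\varepsilon^{h-1}$ |
| weak, $W$ | $\varepsilon^{6h-1}$ | $\varepsilon^{2h+1}$ | $\varepsilon$ |

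Then $V(S)=1$ and $V(G),V(W)\le2\varepsilon$. Also, $B\le(6h-1)\log(1/\varepsilon)\le35w\log(1/\varepsilon)$. The filtered distributions satisfy

$$P_W(x_2)\le\varepsilon^{2h},\qquad P_G(x_2)\le\varepsilon^h,\qquad P_W(x_1),\,P_G(x_1)\le\varepsilon^{5h}.\tag{7}$$

Let $N_j$ be the number of copies of $x_j$ in the buffer. The inequality $\mathcal L_G\ge\mathcal L_W$ means $4wN_3\le2N_2$. The inequality $\mathcal L_S\ge\mathcal L_G$ implies $5hN_3\le(6h-1)N_1$. Hence

$$G\text{ leads}\ \Rightarrow\ N_3\le b/2,\qquad\qquad S\text{ leads}\ \Rightarrow\ N_3\le3N_1/2.\tag{8}$$

Let $\mu_S$ be the stationary probability that $S$ leads. It suffices to prove $\mu_S\to0$.

Put $\ell=k^4$. A *long run* is a maximal interval of at least $\ell$ times at which $S$ does not lead. In stationarity, a long run is as likely to start at a given time as to end there. Indeed, both probabilities equal $u_\ell-u_{\ell+1}$, where $u_j$ is the probability that $S$ leads at none of $j$ consecutive times.

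*Starting a long run.* A *sweep* is a sequence of $w$ rounds whose overwritten sets partition the buffer. It has probability $k!\,(b!)^{-w}\binom kb^{-w}\ge k!/k^k\ge e^{-k}$. From any buffer led by $S$, consider three consecutive sweeps.

1. In the first, every draw is $x_1$. This answer uniquely maximizes both $\lambda_S/\lambda_G$ and $\lambda_S/\lambda_W$, so $S$ keeps the lead. These draws have probability at least $2^{-k}$.
2. In the second, every draw is $x_2$, except that the last is $x_3$. Until the sweep is complete, the buffer contains $x_1$ and no $x_3$, so $S$ generates all these draws. They have probability $\varepsilon^{(2h-1)k+4h}$.
3. In the third, every draw is $x_3$. Throughout, $N_1=0<N_3$, so $S$ does not lead. These draws have probability at least $2^{-k}$.

The buffer now contains only $x_3$, and $W$ leads. By (8), the first change of leader requires at least $2k/5$ slots to hold draws from $W$ other than $x_3$. At any given time, this has probability at most $2^k(2\varepsilon^{2h})^{2k/5}\le e^{-k}$. For large $k$, the model $W$ therefore keeps the lead for $\ell$ more rounds with probability at least $1/2$. We conclude that

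$$\Pr[\text{a long run starts at a given time}]\ge\tfrac12\,\mu_S\,(4e^3)^{-k}\,\varepsilon^{(2h-1)k+4h}.\tag{9}$$

*Ending a long run.* Suppose $S$ leads at time $t$ but at none of the preceding $\ell$ times. We first exclude two events of probability $e^{-\omega(k)}$.

The first is that $G$ leads at $k$ or more of the times $t-\ell+1,\dots,t-1$. By (8), each such time requires at least half of a fresh batch from $G$ or $W$ to differ from $x_3$. Given the past, this has probability at most $2^b(2\varepsilon^h)^{b/2}\le e^{-b}$. The event therefore has probability at most $\ell^ke^{-bk}$.

The second is that some slot survives $k^2$ consecutive rounds within this period. It has probability at most $\ell k(1-1/w)^{k^2}$.

Outside these events, $W$ leads at $k^2$ consecutive times, during which every slot is overwritten. Let $t'\le t$ be the first later time at which $W$ does not lead. Every draw in $D_{t'}$ came from $W$, and every draw in $D_t$ came from $W$ or $G$.

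Give each draw that lies in $D_{t'}$ or $D_t$ a *charge*:

- a copy of $x_1$ has charge $5h$;
- a copy of $x_2$ has charge $2h$ if it lies in $D_{t'}$, and $h$ otherwise;
- a copy of $x_3$ has charge zero.

We claim that the total charge is at least $2hk$. Below, the counts $N_j$ refer to $D_t$, where (8) gives $N_1+N_3\le\frac52N_1$.

If $t'=t$, the total is $5hN_1+2hN_2\ge2hk$.

If $t'<t$, then $G$ leads at time $t'$. So $D_{t'}$ contains at least $k-b/2$ draws other than $x_3$, and counting $2h$ for each gives $2hk-hb$. The last batch placed in $D_t$ is disjoint from $D_{t'}$ and contains at least $b-\frac52N_1$ copies of $x_2$. Each copy of $x_1$ in $D_t$ still has an uncounted charge of at least $3h$. The remaining charge is thus at least $h(b-\frac52N_1)+3hN_1\ge hb$, which proves the claim.

Now fix $t'$ and condition on the overwritten sets in this period. These sets are independent of $D_{t-\ell}$ and of the randomness used to draw answers. They specify at most $2k$ charged draws, whose values can be chosen in at most $9^k$ ways. Reveal the draws in chronological order. By (7), the probability that they take given values and come from the models stated above is at most $\varepsilon$ raised to the total charge. Summing over $t'$ gives

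$$\Pr[\text{a long run ends at a given time}]\le\ell\,9^k\varepsilon^{2hk}+e^{-\omega(k)}.\tag{10}$$

By (9) and (10), $\mu_S\le2\ell\,\varepsilon^{-4h}(36e^3\varepsilon)^k+o(1)$. This tends to zero, since $36e^3<1000$. ∎

### C.3 Proof of Corollary 5.3

The instance has $K\le3$, and both $G$ and $W$ have reward below $1/4$. By Theorem 4.1, the stationary law for $m=1$ concentrates on $S$. Hence $R_n^{(1)}\to1$.

Now fix $n$ and let $m\to\infty$. There is only one question, so the accepted pairs are i.i.d. from $P_\theta$, and all $n$ trials produce one with probability tending to one. The transition matrix on $\Pi$ therefore converges to that of the top-up baseline with $b=n$. That matrix has a unique stationary law, so the stationary laws converge as well. Thus $R_n^{(m)}\to R_{n,1}$, and Theorem 5.2 completes the proof. ∎
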